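\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\textbf{Fractional Ornstein--Uhlenbeck processes with periodic mean observed in one season only}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
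A fractional Ornstein--Uhlenbeck process of the first or second kind, with periodic mean, periodic volatility and $\frac12<H<1$, is observed during the same fraction $\delta$ of each of $n$ periods. We first show that the volatility is identifiable over the whole period, however small $\delta$ is. This fails for Brownian noise. We then find the minimax risk in the unobserved season, with its exact constant. The rate is logarithmic, and the constant is given by a harmonic measure. For the first kind it does not depend on $H$. Finally, we show that a short season costs a factor $\log\log(1/\delta)$ in resolution for the first kind, and $\sqrt{\log(1/\delta)}$ for the second kind.
\end{abstract}

\noindent\textbf{Keywords:} Fractional Ornstein--Uhlenbeck processes; Periodically missing data; Exact minimax risk; Harmonic measure.

\section{Introduction}

Consider a mean reverting process whose level and noise intensity follow the seasons,
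\begin{equation}\label{model}
dX_t=\big(L(t)-\alpha X_t\big)dt+\sigma(t)\,dG_t,\qquad X_0=0.
\end{equation}
The rate $\alpha>0$ and the $1$-periodic functions $L$ and $\sigma>0$ are unknown. If $G$ is a fractional Brownian motion $B^H$, then $X$ is a fractional Ornstein--Uhlenbeck process (fOU) of the first kind with periodic mean. If $G_t=Y^{(1)}_t=\int_0^te^{-s}dB^H_{He^{s/H}}$, the noise introduced in \cite{KS}, then $X$ is of the second kind. The kind and the index $\frac12<H<1$ are taken as known.

The case of constant $\sigma$ and $L=\sum_{i=1}^p\mu_i\varphi_i$ was studied by least squares in \cite{DFW}. Bajja, Es-Sebaiy and Viitasaari \cite{BEV} treated both kinds, and obtained strong consistency and Gaussian limits. Non-ergodic and non-Gaussian versions appear in \cite{SW,BEF,ST}, and a fractional model with time-dependent volatility was proposed for temperatures in \cite{BSZ}. The estimators in \cite{DFW,BEV,SW,BEF,ST} use the whole path. In that situation $\sigma$ poses no statistical problem, since power variations reveal it (see \cite{CNW}).

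Seasonal records, however, often have seasonal gaps: a station may work only in summer, or only by day. Such sampling goes back at least to \cite{Jones} for stationary series. Fix $0<\delta<1$ and put
\[
S_k=[k,k+\delta],\qquad S=\bigcup_{k\in\mathbb Z}S_k,\qquad I=(\delta,1).
\]
Suppose that $X$ is observed on $S_0\cup\dots\cup S_n$ only. \emph{What can be learned about the season $I$, which is never observed?} In particular, can one check that the model of \cite{BEV}, where $\sigma\equiv1$, holds there? For Brownian noise one cannot, because the law of the data depends on $\sigma|_I$ only through $\int_Ie^{2\alpha t}\sigma(t)^2dt$.

To state the answer for fractional noise, let $a(t)=t$ for the first kind and $a(t)=He^{t/H}$ for the second. Let $\omega(z)$ be the probability that a planar Brownian motion started at $z\in\mathbb C$ hits $a(S)$ before $a(I)$, and set
\begin{equation}\label{rho}
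\rho(t)=a'(t)\lim_{y\downarrow0}\frac{\omega(a(t)+\ii y)}{y},\qquad t\in I.
\end{equation}
By Schwarz reflection and Hopf's lemma, $\rho$ is positive and continuous. We prove the following for both kinds.
\begin{itemize}
\item The law of the data determines $\alpha$ and the entire function $\sigma$. It determines only one linear functional of $L|_I$. See Theorem \ref{ident}.
\item Over functions with $|\sigma^{(m)}|\le A$, the minimax absolute error at $t\in I$ is asymptotic to
\[
AK_m\left(\frac{2}{\rho(t)\log n}\right)^m,\qquad\text{where } K_m=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(m+1)}}{(2j+1)^{m+1}}
\]
is Favard's constant. For Lipschitz functions this is $\pi A/(\rho(t)\log n)$. See Theorem \ref{minimax}.
\item As $\delta\to0$, $1/\rho(t)$ grows like $\log\log(1/\delta)$ for the first kind and like $\sqrt{\log(1/\delta)}$ for the second, with explicit constants. See Theorem \ref{short}.
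\end{itemize}

The reason is that the displacement of $X$ across a gap is correlated with the noise in the observed seasons, and this correlation is a Riesz potential of the hidden volatility. That such a potential determines its source from outside goes back to Riesz \cite{Riesz}. The same principle underlies the fractional Calder\'on problem \cite{GSU}. Logarithmic stability, and its optimality up to constants or exponents, are known in that deterministic setting; see \cite{RS,GR}, the second of which also uses complex analysis in one dimension. Our estimator follows the idea of optimal recovery \cite{Don}. Exact constants at logarithmic rates are known in deconvolution \cite{BT}, and the use of Blaschke products with zeros at Green equilibrium comes from the theory of $n$-widths \cite{FM}. We know of no earlier result on the unobserved season of (\ref{model}), even on identifiability.

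Section 2 deals with identifiability and with the estimation of $\alpha$. Section 3 gives the minimax risk, and Section 4 compares the two kinds when the season is short. The Appendix collects the tools from Gaussian analysis, approximation theory and potential theory.

\section{Identifiability for fOU observed in one season}

Fix an integer $m\ge1$ and numbers $A>0$, $M>1$. Let $\Sigma$ be the set of $1$-periodic functions with $M^{-1}\le\sigma\le M$ such that $\sigma^{(m-1)}$ is $A$-Lipschitz. These functions are uniformly Lipschitz, and $\Sigma$ is compact in the uniform norm. The parameter $\theta=(L,\alpha,\sigma)$ ranges over
\[
\Theta=\{L \text{ measurable, $1$-periodic},\ |L|\le M\}\times[M^{-1},M]\times\Sigma .
\]
Positive constants $c,C$ change from line to line and are uniform over $\Theta$.

Put $\gamma=2-2H$ and $\nu=2H-1$, so that $\gamma+\nu=1$. Both noises are defined on $\R$ and have stationary increments. The covariance of $\int\phi\,dG$ and $\int\psi\,dG$ is $\int\phi\,\RR\psi$, where $\RR\psi=r*\psi$ and
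\[
r(s-t)=H\nu\,\frac{a'(s)^{\gamma/2}a'(t)^{\gamma/2}}{|a(s)-a(t)|^{\gamma}} .
\]
Thus $r(t)=H\nu|t|^{-\gamma}$ for the first kind and $r(t)=H\nu|2H\sinh(t/2H)|^{-\gamma}$ for the second. Write $a(I)=(u,v)$. For $g$ vanishing outside $I$, define $\tilde g(a(t))=a'(t)^{-H}g(t)$ and $U_g(x)=\int_u^v\tilde g(y)|x-y|^{-\gamma}dy$. Then
\begin{equation}\label{RU}
\RR g(s)=H\nu\,a'(s)^{\gamma/2}\,U_g(a(s)).
\end{equation}
We also write $g_{b,f}(t)=e^{-b(1-t)}f(t)\1_I(t)$.

The restriction of $\sigma$ to $S$ is a function of the data. Indeed, for $t\le\delta$ and along $j=2^l$,
\[
j^{2H-1}\sum_{1\le i\le jt}(X_{i/j}-X_{(i-1)/j})^2\longrightarrow\int_0^t\sigma(s)^2ds\quad\text{almost surely}.
\]
To see this, discard the drift, which is Lipschitz. The remaining sum has the stated limiting mean and has variance $O(j^{-\gamma})$, so the Borel--Cantelli lemma applies.

Consequently, for a trial value $b$ of $\alpha$ and a function $\phi$ of bounded variation on $[0,\delta]$, the variables
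\[
\zeta_k^b(\phi)=\int_0^\delta\frac{\phi(t)}{\sigma(t)}\big(dX_{k+t}+bX_{k+t}\,dt\big),\qquad
\xi_k^b=X_{k+1}-e^{-b(1-\delta)}X_{k+\delta}
\]
are statistics. At the true value, (\ref{model}) gives
\begin{equation}\label{innov}
\zeta_k^\alpha(\phi)=\int_0^\delta\phi(t)\,dG_{k+t}+\int_0^\delta\frac{\phi L}{\sigma},\qquad
\xi_k^\alpha=\int_Ig_{\alpha,\sigma}(t)\,dG_{k+t}+\int_Ig_{\alpha,L}.
\end{equation}

\begin{theorem}\label{ident}
Two parameters $\theta_1,\theta_2\in\Theta$ give the same law to $\{X_t,\ t\in S,\ t\ge0\}$ if and only if
\[
\alpha_1=\alpha_2,\quad \sigma_1=\sigma_2\text{ on }\R,\quad L_1=L_2\text{ a.e. on }S,\quad
\int_Ie^{\alpha_1t}(L_1-L_2)(t)\,dt=0 .
\]
\end{theorem}

\begin{proof}
Given $\alpha$ and $\sigma|_S$, the observed path is rebuilt recursively from the variables (\ref{innov}). So the conditions are sufficient. Conversely, equal laws give $\sigma_1=\sigma_2$ on $S$, and $\alpha_1=\alpha_2=:\alpha$ by Proposition \ref{alpha} below. Comparing $\Cov(\xi_0^\alpha,\zeta_1^\alpha(\phi))$ under the two laws shows that $\RR g_{\alpha,\sigma_1-\sigma_2}=0$ on $S_1$. Hence $\sigma_1=\sigma_2$ on $I$ by Lemma \ref{kernel}(a). The means in (\ref{innov}) give the conditions on $L$.
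\end{proof}

\begin{proposition}\label{alpha}
There is an estimator $\widehat\alpha_n\in[M^{-1},M]$ such that, for $0<\eta<\gamma/2$,
\[
\sup_{\theta\in\Theta}P_\theta\big(|\widehat\alpha_n-\alpha|>n^{-1/2+\eta}\big)\le Cn^{-\eta}.
\]
\end{proposition}

\begin{proof}
Call a pair $\phi,\psi\in C_c^\infty(0,\delta)$ admissible if $\int\phi=0$. With $\langle\cdot,\cdot\rangle_n$ the empirical covariance of Lemma \ref{emp}, put
\[
D_n(b)=\langle\zeta^b(\phi),\zeta^b(\psi)\rangle_n-\int\phi\,\RR\psi .
\]
Since $\int\phi=0$, the sequence $\zeta^\alpha_k(\phi)$ has covariances $O(|k|^{-2-\gamma})$. Hence $E|D_n(\alpha)|\le Cn^{-1/2}$ by Lemma \ref{emp}.

Let $w(t)=e^{\alpha t}\sigma(t)$. The process $X_t/\sigma(t)$ is the sum of a periodic function, a Gaussian term which is $O(e^{-\alpha t})$ in $L^2$, and $Z_t=w(t)^{-1}\int_{-\infty}^tw\,dG$. The covariances of $Z$ are $O(|s-t|^{-\gamma})$. Put $\beta=b-\alpha$ and
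\[
V(s,t)=\frac1{w(t)}\int_{-\infty}^tw(y)r(s-y)dy,\qquad
\Pi(s,t)=V(s,t)+V(t,s)+\beta E[Z_sZ_t].
\]
Expanding $D_n$ in $\beta$ and using Lemma \ref{emp} again, we get
\begin{equation}\label{Dn}
D_n(b)=D_n(\alpha)+\beta\Big(\iint\phi(s)\psi(t)\Pi(s,t)\,ds\,dt+e_n(b)\Big),\qquad E\sup_b|e_n(b)|\le Cn^{-\gamma/2},
\end{equation}
where $b$ ranges over $[M^{-1},M]$.

We claim that for each $(\alpha,b,\sigma)$ the double integral is nonzero for some admissible pair. Otherwise the continuous symmetric function $\Pi$ equals a constant $c_0$ on $(0,\delta)^2$. Let $p=w'/w$, which is bounded and periodic. If $s\ne t$ and $w$ is differentiable at $s$, then
\begin{gather*}
(\partial_s+p(s))E[Z_sZ_t]=V(s,t),\qquad(\partial_s+p(s))V(t,s)=r(s-t),\\
\partial_sV(s,t)=-r(s-t)+\frac1{w(t)}\int_{-\infty}^tp(y)w(y)r(s-y)dy .
\end{gather*}
So for almost every $s\in(0,\delta)$ and all $t\in(0,\delta)$,
\begin{equation}\label{star}
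\int_{-\infty}^t\big(p(y)+p(s)+\beta\big)w(y)r(s-y)\,dy=c_0\,p(s)w(t).
\end{equation}
Differentiating in $t$ shows that $(p(t)+p(s)+\beta)r(s-t)$ is essentially bounded on $(0,\delta)^2$. As $r(0+)=\infty$, it follows at Lebesgue points that $p=p_0:=-\beta/2$ a.e.\ on $(0,\delta)$. The left side of (\ref{star}) then does not depend on $t$. This forces $c_0p_0^2=0$, so the right side vanishes. Lemma \ref{kernel}(a), applied to $(p-p_0)w\1_{(-\infty,0)}$, now gives $p=p_0$ a.e. The mean of $p$ over a period is $\alpha$. Hence $\beta=-2\alpha$ and $b=-\alpha$, which is impossible.

The function $\Pi$ depends continuously on $(\alpha,b,\sigma)$, which ranges over a compact set. So there are finitely many admissible pairs such that one of the corresponding double integrals always exceeds $c$ in modulus. Let $\widehat\alpha_n$ be the smallest minimizer in $[M^{-1},M]$ of $\max|D_n(b)|$, the maximum being over these pairs. By (\ref{Dn}), $|\widehat\alpha_n-\alpha|\le C\max|D_n(\alpha)|$ outside an event of probability $O(n^{-\gamma/2})$. Markov's inequality gives the result.
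\end{proof}

\section{Minimax estimation in the unobserved season}

\begin{theorem}\label{minimax}
For both kinds and every nonempty compact set $T\subset I$,
\[
\lim_{n\to\infty}\ (\log n)^m\,\inf_{\widehat\sigma_n}\ \sup_{\theta\in\Theta}E_\theta\Big[\sup_{t\in T}|\widehat\sigma_n(t)-\sigma(t)|\Big]
=AK_m\Big(\frac2{\min_T\rho}\Big)^m,
\]
where the infimum is over estimators based on $\{X_t,\ t\in S_0\cup\dots\cup S_n\}$. The limit is the same if $L$ and $\alpha$ are known and $\sigma=1$ on $S$.
\end{theorem}

\begin{proof}
We use Propositions \ref{stab}, \ref{pair} and \ref{tv} below. Fix a small $\eta>0$.

\emph{Upper bound.} Take the set $E$ of Proposition \ref{stab}, and an integer $q$ with $E\subset\bigcup_{|j|\le q}S_j$. For $s\in[0,\delta]$ and $|j|\le q$ put
\[
\phi_s=(a')^{-\gamma/2}\Big(\1_{[0,s]}-\frac s\delta\1_{[0,\delta]}\Big),\qquad
\Gamma_j[b,f](s)=\int_0^\delta\phi_s(t)\,\RR g_{b,f}(j+t)\,dt,
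\]
and let $\|\Gamma\|^2=\sum_j\int_0^\delta\Gamma_j^2$. The map $\Gamma[b,f]$ is linear in $f$ and Lipschitz in $b$. By (\ref{innov}), $\Gamma_j[\alpha,\sigma](s)=\Cov(\zeta^\alpha_{k+j}(\phi_s),\xi_k^\alpha)$.

Let $\widehat\Gamma_j^{\,b}(s)$ be the empirical covariance of $\zeta^b_{k+j}(\phi_s)$ and $\xi^b_k$ over $q\le k<n-q$. The covariances of the sequence $\zeta_k^\alpha(\phi_s)$ are summable, uniformly in $s$: for the first kind $\int\phi_s=0$, and for the second $r$ is integrable. So Lemma \ref{emp} gives $E\|\widehat\Gamma^{\,\alpha}-\Gamma[\alpha,\sigma]\|\le Cn^{-1/2}$. Also $b\mapsto\widehat\Gamma^{\,b}$ has a random Lipschitz constant with bounded mean. By Proposition \ref{alpha} and Markov's inequality, the set
\[
\mathcal F_n=\big\{f\in\Sigma:\ \|\widehat\Gamma^{\,\widehat\alpha_n}-\Gamma[\widehat\alpha_n,f]\|<n^{-1/2+3\eta}\big\}
\]
contains $\sigma$ with probability $1-O(n^{-\eta})$. Define
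\[
\widehat\sigma_n(t)=\tfrac12\Big(\sup_{f\in\mathcal F_n}f(t)+\inf_{f\in\mathcal F_n}f(t)\Big),
\]
and $\widehat\sigma_n=1$ if $\mathcal F_n$ is empty. This is measurable, since $\mathcal F_n$ is open in the separable set $\Sigma$.

Let $f$ be a difference of two elements of $\mathcal F_n$, and write $g=g_{\widehat\alpha_n,f}$, $\Gamma=\Gamma[\widehat\alpha_n,f]$. Then $\|\Gamma\|\le2n^{-1/2+3\eta}$. By (\ref{RU}) and the identity $a'(j+t)=a'(j)a'(t)$,
\[
\Gamma_j''(s)=H\nu\,a'(j)^{\gamma/2}a'(j+s)\,U_g'(a(j+s)).
\]
Each derivative of $\Gamma_j$ is bounded on compact subsets of $(0,\delta)$, uniformly in $f$. The Gagliardo--Nirenberg inequality, used with a derivative of high order, therefore gives
\[
\sup_{a(E)}|U_g'|\le C\|\Gamma\|^{1-\eta}\le n^{-1/2+4\eta}
\]
for large $n$. When $\sigma\in\mathcal F_n$, the error at $t$ is at most half the supremum of $|f(t)|$ over such differences. By Proposition \ref{stab} it is at most
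\[
A(K_m+2\eta)\big[(1-\eta)(\tfrac12-4\eta)\rho(t)\log n\big]^{-m},\qquad t\in T.
\]
The event $\sigma\notin\mathcal F_n$ adds $O(n^{-\eta})$ to the risk. Now let $\eta\to0$.

\emph{Lower bound.} Fix $L,\alpha$, and let $t_0$ minimize $\rho$ on $T$. In Proposition \ref{pair} take $N\in\mathcal N$ with $\kappa N=\frac12\log n+\sqrt{\log n}+O(1)$. By Proposition \ref{tv}, the total variation distance $d_n$ between the laws under $\sigma_+$ and $\sigma_-$ tends to $0$. For every estimator,
\[
\max_\pm E_\pm|\widehat\sigma_n(t_0)-\sigma_\pm(t_0)|\ge\frac{1-d_n}2\,|\sigma_+(t_0)-\sigma_-(t_0)|
\ge(1-\eta-o(1))AK_m\Big(\frac2{\rho(t_0)\log n}\Big)^m.\qedhere
\]
\end{proof}

\begin{proposition}\label{stab}
Let $T\subset I$ be compact and $0<\eta<1$. There is a finite union $E$ of compact intervals in the interior of $S$ such that the following holds for all small $\eps>0$. If $b\in[M^{-1},M]$, $f\in\Sigma-\Sigma$, $g=g_{b,f}$ and $|U_g'|\le\eps$ on $a(E)$, then
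\[
|f(t)|\le2A(K_m+2\eta)\big[(1-\eta)\rho(t)\log(1/\eps)\big]^{-m},\qquad t\in T .
\]
\end{proposition}

\begin{proof}
Let $\omega_E$ be the probability of hitting $a(E)$ before $[u,v]$. By Lemma \ref{pot}(a), we can choose $E$ so that $a'(t)\partial_y\omega_E(a(t)+\ii0)\ge(1-\eta/2)\rho(t)$ on $T$. With principal branches, set
\[
F(z)=\int_u^v\frac{\tilde g(y)\,dy}{(z-y)^{1+\gamma}}\quad(z\notin\R),\qquad
\Psi(z)=\int_u^v\tilde g(y)\Big(\frac{z-u}{z-y}\Big)^{\frac{1+\gamma}2}\Big(\frac{z-v}{z-y}\Big)^{\frac{1+\gamma}2}dy .
\]
The function $\Psi$ is holomorphic on $\Ch\setminus[u,v]$, and $|\Psi|=|(z-u)(z-v)|^{(1+\gamma)/2}|F|$. On $\R\setminus[u,v]$ the same identity holds with $|U_g'|/\gamma$ in place of $|F|$, so $|\Psi|\le C\eps$ on $a(E)$. Since $\tilde g$ is Lipschitz on $(u,v)$, integration by parts gives $|F|\le C(1+|z-u|^{-\gamma}+|z-v|^{-\gamma})$. Hence $|\Psi|\le C$ near $[u,v]$, and so everywhere. The two-constants theorem yields $|\Psi|\le C\eps^{\omega_E}$.

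We pass to the Cauchy transform $\mathcal C(z)=\int\tilde g(y)(z-y)^{-1}dy$. For $\im z>0$,
\[
\frac1z=\gamma\,\ii^{\gamma}\int_0^\infty\frac{s^{\gamma-1}ds}{(z+\ii s)^{1+\gamma}},\qquad\text{so}\qquad
\mathcal C(z)=\gamma\,\ii^\gamma\int_0^\infty F(z+\ii s)s^{\gamma-1}ds .
\]
If $\re z$ stays in a compact subset of $(u,v)$, then $|F(z+\ii s)|\le C(1+s)^{-1-\gamma}\eps^{\omega_E(z+\ii s)}$. Therefore
\[
|\mathcal C(z)|\le C\eps^{\underline\omega(z)},\qquad\underline\omega(z)=\inf_{s\ge0}\omega_E(z+\ii s).
\]
The function $\omega_E$ is positive and continuous on $\Ch\setminus[u,v]$, and $\omega_E(x+\ii y)=y\,\partial_y\omega_E(x+\ii0)+O(y^2)$ locally uniformly in $x\in(u,v)$. So there is $d>0$ such that, for every $t_0\in T$, we have $\underline\omega(a(z))\ge(1-\eta)\rho(t_0)\im z$ on the half-disc $\{|z-t_0|\le d,\ \im z>0\}$.

Put $\lambda=(1-\eta)\rho(t_0)\log(1/\eps)$ and $\Phi(z)=-\pi^{-1}e^{b(1-z)}a'(z)^H\mathcal C(a(z))$. Then $\Phi$ is holomorphic in the half-disc and $|\Phi(z)|\le Ce^{-\lambda\im z}$. By Plemelj's formula, $\Phi$ is continuous up to the diameter and $\im\Phi=f$ there.

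Let $k$ be the kernel of Lemma \ref{favard}, and $k_\lambda(t)=\lambda k(\lambda t)$. Move the integral of $k_\lambda(t_0-z)\Phi(z)$ from the diameter to the semicircle. There the exponential factors cancel, and the integrand is $O(\lambda^{-m-1})$. The part of $k_\lambda*f(t_0)$ coming from $|t-t_0|>d$ is also $O(\lambda^{-m-1})$. Thus $k_\lambda*f(t_0)=O(\lambda^{-m-1})$, uniformly in $t_0$, $b$ and $f$. Since $|f-k_\lambda*f|\le2A(K_m+\eta)\lambda^{-m}$, the proof is complete.
\end{proof}

For the lower bound, the two alternatives must have almost the same correlations between a gap and the observed noise. They must also have almost the same correlations between two gaps. These are the two parts of (ii) below.

\begin{proposition}\label{pair}
Fix $\alpha$, $t_0\in I$ and $\eta>0$. There are $\kappa>0$, an unbounded set $\mathcal N\subset\mathbb N$ with bounded gaps, and for each $N\in\mathcal N$ two functions $\sigma_\pm\in\Sigma$ equal to $1$ on $S$, with the following properties. Write $g_{\alpha,\sigma_\pm}=\bar g\pm g$.
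\begin{itemize}
\item[(i)] $\sigma_+(t_0)-\sigma_-(t_0)\ge2(1-\eta)AK_m(\kappa N\rho(t_0))^{-m}$.
\item[(ii)] $\RR g$ agrees on $S$ with a function $V$ such that $\|V\|_{W^{1,2}(\R)}\le Ce^{-\kappa N}$, and the numbers $\beta_k=\int_I\bar g(t)\RR g(t+k)dt$ satisfy $\sum_{k\in\mathbb Z}\beta_k^2\le Ce^{-2\kappa N}$.
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to take $\eta$ small and to obtain (i) with $1-\eta$ replaced by a factor tending to $1$ as $\eta\to0$. Put $x_0=a(t_0)$, and take $J=[u',v']$, $q$, $\kappa$, $B$ and $\vartheta$ from Lemma \ref{pot}(b).

The Euler spline $\frac4\pi\sum_{j\ge0}(-1)^{j(m+1)}(2j+1)^{-m-1}\cos((2j+1)s)$ equals $K_m$ at $0$, and its $m$th derivative has modulus $1$. Hence one of its Fej\'er means $h(s)=\sum_{j\ge1}c_j\cos js$, a finite sum, satisfies
\[
c_1>0,\qquad |h^{(m)}|\le1,\qquad h(0)>K_m-\eta .
\]
Let $\mathcal N$ consist of the large even $N$ with $h(N\vartheta(x_0))>K_m-\eta$. Its gaps are bounded, because an orbit of a circle rotation returns to each neighbourhood of its starting point with bounded gaps.

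\emph{Step 1: a potential whose source lies in $J$.} On the closed upper half-plane put
\[
W(z)=e^{\ii\pi\gamma/2}(z-u')^{2m+4-\gamma/2}(z-v')^{2m+4-\gamma/2}.
\]
On the real axis, its argument is $-\pi\gamma/2$ to the left of $J$, zero on $J$, and $\pi\gamma/2$ to the right. For a real polynomial $P$ define
\[
\Phi=N^{-m-\nu}PW\sum_jc_jj^{-\nu}B^{jN},\qquad\tilde g=|D|^\nu\re\Phi\quad\text{on }\R,
\]
where $|D|^\nu$ has Fourier multiplier $|\xi|^\nu$. Since $B(\infty)=0$, for large $N$ the function $\Phi$ belongs to the Hardy space of the half-plane, and so has spectrum in $[0,\infty)$.

The one-sided derivatives
\[
D_\pm^\nu\psi(x)=\frac\nu{\Gamma(1-\nu)}\int_0^\infty\frac{\psi(x)-\psi(x\mp y)}{y^{1+\nu}}dy
\]
have multipliers $(\pm\ii\xi)^\nu$. Hence $\tilde g=D_\pm^\nu\re(e^{\mp\ii\pi\nu/2}\Phi)$ for both signs. Now $\gamma+\nu=1$, and $B$ is real on $\R\setminus J$. So this real part vanishes to the left of $J$ for the upper sign, and to the right of $J$ for the lower sign. Thus $\tilde g$ is supported in $J$.

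Define $g(t)=a'(t)^H\tilde g(a(t))$, and let $f$ be the $1$-periodic function which vanishes on $S$ and satisfies $g=g_{\alpha,f}$. The Fourier transform of $|x|^{-\gamma}$ is $c_\gamma|\xi|^{-\nu}$ with $c_\gamma>0$, so
\begin{equation}\label{UPhi}
U_g=c_\gamma\re\Phi .
\end{equation}

\emph{Step 2: the shape of $f$.} Near an endpoint of $J$, at distance $d$ from it, $B^{(l)}=O(d^{-l})$. For $l\le m+1$, therefore, $(PWB^N)^{(l)}$ is a sum of terms $N(N-1)\cdots(N-j+1)B^{N-j}A_{lj}$ with $0\le j\le l$. The functions $A_{lj}$ are continuous, grow polynomially and vanish at $u',v'$, and $A_{ll}=PW(B')^l$. Since $|B|<1$ off $J$ and $B(x)=O(1/|x|)$, we have uniformly on $\R$
\[
\psi_{N,l}:=N^{-l}(PWB^N)^{(l)}=A_le^{\ii N\vartheta}+o(1),\qquad A_l=PW(\ii\vartheta')^l\1_J .
\]
Let $l\le m$. For each fixed $y$, uniformly in $x$,
\[
\psi_{N,l}(x)-\psi_{N,l}(x+y/N)=A_l(x)e^{\ii N\vartheta(x)}\big(1-e^{\ii y\vartheta'(x)}\big)+o(1),
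\]
because $A_l$ is continuous and vanishes at $u',v'$. The left side and the main term are both bounded by $C\min(1,|y|)$. Integrate against $|y|^{-1-\nu}dy$. By dominated convergence and the singular integral formula for $|D|^\nu$, we get $N^{-\nu}|D|^\nu\psi_{N,l}=A_l(\vartheta')^\nu e^{\ii N\vartheta}+o(1)$ uniformly. Summing over the harmonics,
\begin{equation}\label{shape}
\tilde g^{(l)}=N^{l-m}\big[PW(\vartheta')^{\nu+l}h^{(l)}(N\vartheta)+o(1)\big]\quad\text{uniformly on }J,\qquad0\le l\le m .
\end{equation}
For $x=a(t)\in J$ put $w(x)=e^{\alpha(1-t)}a'(t)^{H+m}W(x)\vartheta'(x)^{\nu+m}$. This function is continuous on $J$ and positive inside. By the chain rule, $f=O(N^{-m})$ and
\begin{equation}\label{fshape}
\begin{split}
f^{(m)}(t)&=(Pw)(x)\,h^{(m)}(N\vartheta(x))+o(1),\\
f(t_0)&=\big(Na'(t_0)\vartheta'(x_0)\big)^{-m}\big[(Pw)(x_0)\,h(N\vartheta(x_0))+o(1)\big].
\end{split}
\end{equation}
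By linearity, these estimates are uniform for $P$ in a bounded set of polynomials of bounded degree.

\emph{Step 3: cancelling $\beta_k$ for $|k|\le q$.} The intervals $J$ and $I_k=a(\bar I+k)$, $0<|k|\le q$, are compact and disjoint. By Weierstrass' theorem there are real polynomials $P_0$ and $P_k$ such that every
\[
P=P_0+\sum_{0<|k|\le q}y_kP_k,\qquad y\in[-1,1]^{2q},
\]
satisfies
\[
|Pw|\le(1-2\eta)A\ \text{ on }J,\qquad(Pw)(x_0)\ge(1-3\eta)A,\qquad|P-y_k|\le1\ \text{ on }I_k .
\]
Indeed, take $P_k$ close to $\1_{I_k}$ on the union of the intervals, and $P_0$ close to a suitable bump at $x_0$. For $|\tau|\le\eta$ put
\[
\sigma_\pm=1+(\tau\pm1)f,\qquad\text{so that}\qquad\bar g=g_{\alpha,1}+\tau g .
\]
For large $N$ and all $(y,\tau)$, we have $\sigma_\pm\in\Sigma$ by (\ref{fshape}), and $\bar g>0$ on $I$. Property (i) follows from (\ref{fshape}) and the inequality $a'(t_0)\vartheta'(x_0)\le(1+\eta)\kappa\rho(t_0)$.

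The $\beta_k$ are continuous functions of $(y,\tau)$. Let $0<|k|\le q$. On $I_k$ we have $0\le B^N\to0$ uniformly, so $\sum_jc_jj^{-\nu}B^{jN}\ge0$ for large $N$. By (\ref{UPhi}), $U_g$ is there a nonnegative function times $P$. Hence $\pm\beta_k\ge0$ on the face $y_k=\pm1$.

For $k=0$ we have
\[
\frac{\beta_0}{H\nu c_\gamma}=\re\int_u^v\tilde g_{\alpha,1}\Phi+\tau\int_J\tilde g\,\re\Phi .
\]
The function $\tilde g_{\alpha,1}$ is a multiple of an exponential or of a power. So the first integral can be moved to the upper semicircle with diameter $[u,v]$, where $\max|B|<1$. It is thus exponentially small in $N$. By (\ref{shape}) and the Riemann--Lebesgue lemma, the second integral equals
\[
N^{-2m-\nu}\Big[\frac12\sum_jc_j^2j^{-\nu}\int_JP^2W^2(\vartheta')^\nu+o(1)\Big]\ge cN^{-2m-\nu},
\]
uniformly in $y$. Hence $\pm\beta_0\ge0$ on the face $\tau=\pm\eta$. By the Poincar\'e--Miranda theorem, some $(y,\tau)$ gives $\beta_k=0$ for all $|k|\le q$. We fix this choice.

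\emph{Step 4: the remaining correlations.} On the set $F_q$ of Lemma \ref{pot} we have $|B|\le e^{-\kappa}$. As $B(\infty)=0$, this gives $|B(x)|^N\le C_l(1+|x|)^{-l}e^{-\kappa N}$ there, for any fixed $l\le N$. By (\ref{RU}) and (\ref{UPhi}),
\[
|\RR g(s)|+|(\RR g)'(s)|\le Ce^{-\kappa N}(1+|s|)^{-2},\qquad s\notin\bigcup_{|k|\le q}(I+k).
\]
For the second kind, the decay at $-\infty$ comes from the factor $a'(s)^{\gamma/2}$. This bounds $\sum_{|k|>q}\beta_k^2$. We obtain $V$ by replacing $\RR g$ with its linear interpolation on the $2q+1$ excluded intervals.
\end{proof}

\begin{proposition}\label{tv}
For the functions of Proposition \ref{pair}, the laws of the data under $(L,\alpha,\sigma_+)$ and $(L,\alpha,\sigma_-)$ are at total variation distance at most $C\sqrt n\,e^{-\kappa N}$.
\end{proposition}

\begin{proof}
By (\ref{innov}), the data are obtained in both cases by the same measurable map from the centred Gaussian family $\int\psi_\pm dG$, where
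\[
\psi_\pm=\phi+\sum_{k=0}^{n-1}z_k(\bar g\pm g)(\cdot-k).
\]
The index $(\phi,z)$ consists of a step function $\phi$ on $S_0\cup\dots\cup S_n$ and a vector $z\in\R^n$. The variances $Q_\pm(\phi,z)$ satisfy
\[
Q_+-Q_-=4\sum_kz_k\ell_k,\qquad\ell_k=\int\phi\,V(\cdot-k)+\sum_jz_j\beta_{j-k}.
\]
Fix a nonzero $\chi\in C_c^\infty(I)$ with $\chi\ge0$. Testing $\psi_-$ against $\sum_kz_k\chi(\cdot-k)$ in Lemma \ref{kernel}(b) gives $|z|\le CQ_-^{1/2}$. Testing it against $V(\cdot-k)$ and using (ii) then gives $|\ell_k|\le Ce^{-\kappa N}Q_-^{1/2}$.

So, for the norm $Q_-^{1/2}$, the map $(\phi,z)\mapsto z$ has operator norm at most $C$, and the map $(\phi,z)\mapsto(\ell_k)_{k<n}$ has Hilbert--Schmidt norm at most $C\sqrt ne^{-\kappa N}$. On any finite-dimensional space of indices, the eigenvalues $1+\lambda_j$ of $Q_+$ relative to $Q_-$ therefore satisfy $\sum\lambda_j^2\le Cne^{-2\kappa N}$. We may assume that this bound is below $1/4$. The Kullback--Leibler divergence is then $\frac12\sum(\lambda_j-\log(1+\lambda_j))\le\sum\lambda_j^2$. Pinsker's inequality proves the claim for all finite-dimensional marginals, and hence for the full laws.
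\end{proof}

\begin{remark}
For the first kind, the limit in Theorem \ref{minimax} is the same for all $H\in(\frac12,1)$, although no consistent estimator exists at $H=\frac12$. The theorem is for fixed $H$ and $\delta$; we claim no uniformity in these parameters.
\end{remark}

\section{Short seasons for fOU of the first and second kind}

By Theorem \ref{minimax}, the data resolve details of length about $1/(\rho(t)\log n)$ near $t$. The next result shows how slowly this resolution is lost as the season shrinks.

\begin{theorem}\label{short}
Fix $t\in(0,1)$ and let $\delta\to0$. For the first kind,
\[
\rho(t)\sim\frac1{\sqrt{t(1-t)}}\cdot\frac1{\log\log(1/\delta)} .
\]
For the second kind,
\[
\rho(t)\sim\frac{\cosh\frac{2t-1}{4H}}{\sqrt{H\sinh\frac t{2H}\,\sinh\frac{1-t}{2H}}}\cdot\frac1{\sqrt{\log(1/\delta)}} .
\]
\end{theorem}

\begin{proof}
Put $\Lambda=\log(1/\delta)$, $x=a(t)$ and $S^*=\bigcup_{k\ne0,1}S_k$. The measures below involve only indices $k\ne0,1$. Let $\omega^*$ be the probability of hitting $a(S^*)$ before $[u,v]$. Then $0\le\omega-\omega^*\le\omega^{**}$, where $\omega^{**}$ is the harmonic measure of $a(S_0\cup S_1)$ in $\Ch\setminus a([0,1+\delta])$. The Joukowski map of this domain onto the disc sends these two end pieces to arcs of length $O(\sqrt\delta)$. Hence
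\[
\rho(t)=a'(t)\,\partial_y\omega^*(x+\ii0)+O(\sqrt\delta).
\]

Let $\GG$ and $\PP$ be the kernels (\ref{green}) for $J=[u,v]$, and let $\mu$ be a finite measure on the closure of $a(S^*)$ in $\Ch$. Its potential satisfies $\partial_y\GG\mu(x+\ii0)=\int\PP(x,w)\mu(dw)$. We use two comparisons.
\begin{itemize}
\item If $\GG\mu\ge c$ on $a(S^*)$, then $\GG\mu\ge c\,\omega^*$, because $\GG\mu$ is positive and superharmonic.
\item Let $\mu_k$ be the image under $a$ of the uniform law on $S_k$. If $\mu$ is a positive combination of some $\mu_k$, and $\GG\mu\le c$ on their supports, then $\GG\mu\le c\,\omega^*$. This is the maximum principle, applied to the finite partial sums.
\end{itemize}
The set $a(S^*)$ stays away from $[u,v]$. So by (\ref{green}), $\GG$ equals minus the logarithm of the chordal distance there, up to an error bounded uniformly in small $\delta$.

\emph{First kind.} On $S^*$ we have $\GG(s,s')=\log\frac{|s||s'|}{|s-s'|}+O(1)$ and $\GG(s,\infty)=\log|s|+O(1)$. With $K=\lfloor\Lambda/\log^2\Lambda\rfloor$, take the measure $\Lambda^{-1}\sum_{|k|\le K}\mu_k$ and add a mass $1/\log K$ at $\infty$. The potential is at least $1-o(1)$ on $S^*$. The first part has mass $O(\log^{-2}\Lambda)$, so
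\[
\partial_y\omega^*(x+\ii0)\le(1+o(1))\,\PP(x,\infty)/\log\Lambda .
\]
Next take $K=\lceil\Lambda\rceil$ and $\mu=K^{-1}\sum_{K\le k<2K}\mu_k$. On $S_j$, for $K\le j<2K$,
\[
\GG\mu=2\log K+\frac\Lambda K-\frac1K\sum_{K\le k<2K,\ k\ne j}\log|k-j|+O(1)=\log K+O(1).
\]
This gives the matching lower bound. Finally $\PP(x,\infty)\to(t(1-t))^{-1/2}$.

\emph{Second kind.} Now, uniformly on $a(S_j)$,
\[
\GG\mu_k=\Lambda\1_{\{j=k\}}+H^{-1}\min(|j|,|k|)\1_{\{jk>0\}}+O(1).
\]
Put $\ell=\sqrt{H\Lambda}$ and $\mu=\Lambda^{-1}\sum_ke^{-|k|/\ell}\mu_k$, whose mass is $O(\Lambda^{-1/2})$. Summing geometric series gives $\sum_{k\ge1}\min(|j|,k)e^{-k/\ell}=(\ell^2+O(1))(1-e^{-|j|/\ell})$. Hence, on $a(S_j)$ and uniformly in $j$,
\[
\GG\mu=e^{-|j|/\ell}+(1-e^{-|j|/\ell})+O(\Lambda^{-1/2})=1+o(1).
\]
Both comparisons apply. The measure $(\Lambda/\ell)\mu$ tends weakly to the sum of unit masses at $0$ and $\infty$. Since $a'(t)=x/H$,
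\[
\rho(t)\sim\frac xH\,\frac\ell\Lambda\big(\PP(x,\infty)+\PP(x,0)\big)=\frac1{\sqrt{H\Lambda}}\,\frac{x+\sqrt{uv}}{\sqrt{(x-u)(v-x)}} .
\]
It remains to insert $x=He^{t/H}$, $v=He^{1/H}$ and $u\to H$.
\end{proof}

\begin{remark}
The two seasons adjacent to a gap contribute only $O(\sqrt\delta)$ to $\rho$. For a short season, almost all of $\rho$ is due to correlations with distant periods. This holds even for the second kind, whose correlations decay exponentially.
\end{remark}

\section{Appendix}

We gather here the auxiliary facts used above. They follow from classical results by short arguments.

\begin{lemma}\label{kernel}
\emph{(a)} If $\psi\in L^1(-\infty,0)$ and $\RR\psi$ vanishes on an open subinterval of $(0,\infty)$, then $\psi=0$.

\noindent\emph{(b)} If $\psi$ is bounded with compact support and $V\in W^{1,2}(\R)$, then $|\int\psi V|^2\le C\|V\|_{W^{1,2}}^2\int\psi\,\RR\psi$.
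\end{lemma}

\begin{proof}
We have $r(s)=\int e^{-\lambda|s|}\mathfrak m(d\lambda)$ for a positive measure $\mathfrak m$. For the first kind it has density $c\lambda^{\gamma-1}$ on $(0,\infty)$. For the second, the binomial series shows that it has positive atoms at $\lambda_j=(1-H+j)/H$, $j\ge0$. In both cases the $\lambda_j$ lie in its support.

In (a), $\RR\psi$ is the Laplace transform of $\big(\int e^{\lambda y}\psi(y)dy\big)\mathfrak m(d\lambda)$. It vanishes on $(0,\infty)$ by analyticity. So $\int e^{\lambda_jy}\psi(y)dy=0$ for all $j$, and Weierstrass' theorem in the variable $e^{y/H}$ gives $\psi=0$. For (b), note that $\widehat r(\xi)=\int\frac{2\lambda}{\lambda^2+\xi^2}\mathfrak m(d\lambda)\ge c(1+\xi^2)^{-1}$, and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{emp}
Let $(\zeta_k,\xi_k)$ be a stationary Gaussian sequence, and put $\langle\zeta,\xi\rangle_n=\frac1n\sum_{k=1}^n\zeta_k\xi_k-\bar\zeta\,\bar\xi$, where bars denote sample means. Then
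\[
E\big|\langle\zeta,\xi\rangle_n-\Cov(\zeta_0,\xi_0)\big|^2\le\frac Cn\Var(\xi_0)\sum_{|k|<n}|\Cov(\zeta_0,\zeta_k)| .
\]
\end{lemma}

\begin{proof}
We may centre both sequences. Let $C_\zeta,C_\xi,C_{\zeta\xi}$ be the covariance matrices. By Wick's formula, $\Var\sum\zeta_k\xi_k=\tr(C_\zeta C_\xi)+\tr(C_{\zeta\xi}^2)$. This is at most $2n\|C_\zeta\|\Var\xi_0$, because $\sum_j\Cov(\zeta_j,\xi_k)^2\le\|C_\zeta\|\Var\xi_0$. Also $E(\bar\zeta\,\bar\xi)^2\le3n^{-1}\|C_\zeta\|\Var\xi_0$. The sum in the statement bounds $\|C_\zeta\|$.
\end{proof}

The Bohr--Favard inequality (see \cite{Hor}) states that $\|f\|_\infty\le K_m\|f^{(m)}\|_\infty$ for every bounded real $f$ whose spectrum does not meet $(-1,1)$. We need its dual form.

\begin{lemma}\label{favard}
For $\eta>0$ there is an entire function $k$, real on $\R$, such that $|k(z)|\le C_l(1+|z|)^{-l}e^{|\im z|}$ for every $l$, and $\|f-k*f\|_\infty\le(K_m+\eta)\|f^{(m)}\|_\infty$ for every bounded $f$ with bounded $f^{(m)}$.
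\end{lemma}

\begin{proof}
Let $\mathcal K$ be the space of real functions with Fourier transform in $C_c^\infty(-1,1)$. They satisfy the first bound by the Paley--Wiener theorem. Choose $k_0\in\mathcal K$ with $\widehat k_0=1$ near $0$, and the function $\psi\in L^1$ with $\psi^{(m)}=\delta_0-k_0$, where $\delta_0$ is the Dirac mass. By the Hahn--Banach theorem, the $L^1$ distance from $\psi$ to $\mathcal K$ is the supremum of $\psi*\phi(0)$ over $|\phi|\le1$ with spectrum outside $(-1,1)$. As $(\psi*\phi)^{(m)}=\phi$, this is at most $K_m$. Take $k_1\in\mathcal K$ with $\|\psi-k_1\|_1\le K_m+\eta$, and $k=k_0+k_1^{(m)}$. Then $f-k*f=(\psi-k_1)*f^{(m)}$.
\end{proof}

For $J=[u',v']$, let $b_J$ be the Joukowski map of $\Ch\setminus J$ onto the unit disc, real on $\R\setminus J$ and with $b_J(\infty)=0$. For $w\in(\R\cup\{\infty\})\setminus J$, the Green function and its normal derivative at $x\in(u',v')$ are
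\begin{equation}\label{green}
\GG(z,w)=\log\Big|\frac{1-b_J(w)b_J(z)}{b_J(z)-b_J(w)}\Big|,\qquad
\PP(x,w)=\frac{\sqrt{(w-u')(w-v')}}{|w-x|\sqrt{(x-u')(v'-x)}} .
\end{equation}
Let $F$ be a finite union of nondegenerate closed arcs of $\R\cup\{\infty\}$, disjoint from $J$. The probability $\omega_{F,J}$ of hitting $F$ before $J$ is the potential $\GG\mu$ of a finite measure on $F$, the equilibrium measure, and it equals $1$ everywhere on $F$ (see \cite{PS}). We denote by $F_q$ the closure in $\Ch$ of $a\big(\R\setminus\bigcup_{|k|\le q}(I+k)\big)$.

\begin{lemma}\label{pot}
\emph{(a)} We have $\partial_y\omega_{F,J}(x+\ii0)\to\partial_y\omega(x+\ii0)$, locally uniformly on $(u,v)$, in each of two cases: $J=[u,v]$ and $F=a(E)$ with $E$ increasing to the interior of $S$; or $J$ increasing to $(u,v)$ and $F=F_q$ with $q\to\infty$.

\noindent\emph{(b)} Let $t_0\in I$ and $\eta>0$. There are a compact interval $J\subset(u,v)$ with $a(t_0)$ in its interior, an integer $q$, a number $\kappa>0$, and a finite Blaschke product $B$ in the variable $b_J$, real on $\R\setminus J$, such that
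\[
B(\infty)=0,\qquad|B|\le e^{-\kappa}\text{ on }F_q,\qquad B(x+\ii0)=e^{\ii\vartheta(x)}\text{ on }J,
\]
where $\vartheta'>0$ inside $J$ and $a'(t_0)\vartheta'(a(t_0))\le(1+\eta)\kappa\rho(t_0)$.
\end{lemma}

\begin{proof}
(a) A Brownian path started off the real axis almost surely avoids $0$ and all endpoints of the intervals $a(S_k)$. It hits $a(S)\cup a(I)$ in finite time, and its trace up to that time is compact. So in both cases the indicator of hitting $F$ before $J$ is eventually that of hitting $a(S)$ before $a(I)$. Thus $\omega_{F,J}\to\omega$ boundedly. After odd reflection these functions are harmonic near any given compact subset of $(u,v)$, so their derivatives converge.

(b) Put $x_0=a(t_0)$. By (a), choose $J$ and $q$ so that the equilibrium measure $\mu$ of $F_q$ satisfies $a'(t_0)\int\PP(x_0,w)\mu(dw)<(1+\eta)\rho(t_0)$. Approximate $\mu$ weakly by measures $\mu_l=l^{-1}\sum_j\delta_{w_j}$ with finitely many points $w_j\in F_q$, one of them $\infty$. As $\GG$ is nonnegative and lower semicontinuous and $F_q$ is compact, $\liminf_l\min_{F_q}\GG\mu_l\ge1$. As $\PP(x_0,\cdot)$ is continuous on $F_q$, its integrals converge. Put
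\[
B=\prod_j\frac{b_J-b_J(w_j)}{1-b_J(w_j)b_J},\qquad\kappa=l\min_{F_q}\GG\mu_l .
\]
Then $|B|=e^{-l\GG\mu_l}$, and the Cauchy--Riemann equations give $\vartheta'(x)=l\int\PP(x,w)\mu_l(dw)$. All the assertions hold for large $l$.
\end{proof}

\end{document}
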